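\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\vb}{{\bf b}}\newcommand{\vc}{{\bf c}}\newcommand{\ve}{{\bf e}}
\newcommand{\vg}{{\bf g}}\newcommand{\vh}{{\bf h}}\newcommand{\vr}{{\bf r}}
\newcommand{\vu}{{\bf u}}\newcommand{\vv}{{\bf v}}\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}\newcommand{\vy}{{\bf y}}\newcommand{\vz}{{\bf z}}
\newcommand{\mA}{{\bf A}}\newcommand{\mD}{{\bf D}}\newcommand{\mG}{{\bf G}}
\newcommand{\mH}{{\bf H}}\newcommand{\mU}{{\bf U}}\newcommand{\mV}{{\bf V}}
\newcommand{\mX}{{\bf X}}\newcommand{\mY}{{\bf Y}}\newcommand{\mZ}{{\bf Z}}
\newcommand{\cB}{{\cal B}}\newcommand{\cC}{{\cal C}}\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}\newcommand{\cG}{{\cal G}}\newcommand{\cI}{{\cal I}}
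\newcommand{\cK}{{\cal K}}\newcommand{\cS}{{\cal S}}\newcommand{\cT}{{\cal T}}
\newcommand{\bR}{\mathbb{R}}\newcommand{\bE}{\mathbb{E}}\newcommand{\bP}{\mathbb{P}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Sharp Tessellation Thresholds for\\ Hybrid Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid compressed sensing (CS) observes a signal in $\bR^n$ through $m_r$ linear and $m_o$ binary Gaussian measurements. Tai, Hsieh, and Lu based their approach to this model on a tessellation theorem for effectively $s$-sparse signals, which asks for about $\delta^{-4}s\log(n/s)$ binary measurements and noise of order $\delta^3$ to reach accuracy $\delta$. The right number of binary measurements is now known up to logarithmic factors. We determine it up to a factor $1+o(1)$, and we do so for the whole hybrid model. Under a mild growth condition, the measurements fix the direction of every effectively $s$-sparse signal to within an angle $\delta$ above the threshold
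\[
m_r(1-\cos\delta)+m_o\,\frac{\delta-\sin\delta}{\pi}=4s\log\frac{n\delta^2}{s},
\]
and fail to do so below it. This is the noiseless case of a nonasymptotic inequality, with a matching converse, which also covers adversarial noise in both types of measurements and any fraction of mismatched signs. As applications, we find the optimal split of a bit budget for this criterion and show that a linear program reaches accuracy $\delta$ above the threshold when $\delta\to0$.
\end{abstract}

\section{Introduction}
Compressed sensing (CS) \cite{candes06,donoho06} reconstructs a high-dimensional signal from few measurements by exploiting its sparsity. Since exact sparsity is rare, a common model is the cone of effectively $s$-sparse signals
\[
\cK_{n,s}=\{\vx\in\bR^n\mid\|\vx\|_1\le\sqrt s\|\vx\|_2\},\qquad s\ge1.
\]
Traditional CS records real inner products with the signal, whereas one-bit CS \cite{boufounos08} keeps only their signs. Hybrid CS \cite{tai19} collects some of each:
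\begin{equation}
\vy_r=\mA_r\vx+\ve_r\in\bR^{m_r},\qquad
\vy_o=\sign(\mA_o\vx+\ve_o)\in\{\pm1\}^{m_o}.
\label{eq:model}
\end{equation}
Here $\ve_r$ and $\ve_o$ are noise vectors, and all entries of $\sqrt{m_r}\mA_r$ and $\sqrt{m_o}\mA_o$ are independent standard normal variables.

The rows of $\mA_o$ cut $\cK_{n,s}$ into cells. The basic question is how far apart two signals can be when their cells and their linear measurements nearly agree. Tai, Hsieh, and Lu \cite[Thm.~4]{tai19} treat the binary part. They assume
\begin{equation}
n\ge2m_o,\quad s\ge Cm_o,\quad m_o\ge C'\delta^{-4}s\log(n/s),\quad \|\ve_o\|_2\le c\delta^3\|\vx\|_2,
\label{eq:old}
\end{equation}
and bound the distance between the directions of $\vx,\hat\vx\in\cK_{n,s}$ in terms of $\delta$ and the fraction of mismatched signs. In this study, we replace that theorem by an asymptotically exact one which involves both types of measurements.

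\subsection{Related Works}
For traditional CS, the order of the worst-case error over an $\ell_1$-ball is classical \cite{garnaev84}.

For one-bit CS, the power $\delta^{-4}$ in (\ref{eq:old}) comes from Plan and Vershynin \cite{plan14}. The results of Oymak and Recht \cite{oymak15} give the uniform error $(s/m_o)^{1/3}$ up to logarithmic factors, and Chen and Yuan \cite{chen24} attain this rate efficiently. Dithered and noisy versions appear in \cite{dirksen21,jung19}. Recently, Chen, Mazumdar, and Yuan \cite{chen26} proved a lower bound of order $(s/(m_o\sqrt{\log m_o}))^{1/3}$. These works are the closest to ours. They settle the exponent, and several cover non-Gaussian matrices, but they leave the logarithm and the constant open. An exact constant is known for a different problem, namely the error of the maximum $\ell_1$-margin classifier at one fixed sparse signal \cite{stojanovic22}.

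For hybrid CS, algorithms are given in \cite{huang17,tai19}, and \cite{tai19} lists the optimal split of the bit budget as a future direction. The related choice of a common bit depth for all measurements is studied in \cite{laska12,slawski18}. We are not aware of an earlier sharp threshold for this model.

Our proofs borrow several ideas. The upper bound uses the sequential coupling of Marton and Talagrand \cite{marton96,talagrand96}, with a level-by-level count as in the generalized random energy model \cite{derrida85}. Transport distances were used to describe all projections of a Gaussian sample in \cite{montanari22}. In the converse, a short vector with many small entries imitates noise. This idea underlies the $\ell_1$-quotient property \cite{wojtaszczyk10} used in \cite{tai19}, as well as the lower bounds in \cite{dirksen22,dirksen25,chen26}.

\subsection{Contributions}
\begin{itemize}
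\item \textbf{A sharp tessellation theorem for hybrid CS}: Theorem~\ref{thm:main} relates the angle between two signals to $m_r$, $m_o$, two noise levels, and the fraction of mismatched signs. Theorem~\ref{thm:converse} shows that this relation is asymptotically exact. In particular, for one-bit CS and small $\delta$, the threshold is $(24\pi+o(1))\delta^{-3}s\log(n\delta^2/s)$.
\item \textbf{An inequality for pairs of sparse signals}: Lemma~\ref{lem:rearr} bounds any Lipschitz function of the measurements of two signals, uniformly over all positions of their entries. It is the step that preserves the leading constant.
\item \textbf{Design and recovery}: We show that one linear measurement is worth $\pi(1-\cos\delta)/(\delta-\sin\delta)\approx3\pi/\delta$ binary measurements, derive the optimal bit split, and analyze a linear program.
\end{itemize}

\subsection{Organizations}
Sec.~\ref{sec:prelim} collects the tools. Sec.~\ref{sec:main} states the tessellation theorem and its converse. Sec.~\ref{sec:design} applies them to measurement design and recovery, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

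\section{Preliminaries}
\label{sec:prelim}
\subsection{Notations}
We write $[\vv]_i$ for an entry of a vector, $[\mU]_\cI$ for the rows of a matrix indexed by $\cI$, $\mU^*$ for the transpose, and $\|\mU\|_F$ for the Frobenius norm. The angle between nonzero vectors is $\theta(\cdot,\cdot)\in[0,\pi]$. The unit $\ell_p$-ball is $\cB_p^n$. We put $a_+=\max(a,0)$ and $a_-=(-a)_+$. Logarithms are natural. The letters $C,c$ denote positive absolute constants which may change between occurrences; subscripts indicate dependence on a parameter.

Let $\mG_r=\sqrt{m_r}\mA_r$ and $\mG_o=\sqrt{m_o}\mA_o$. Stacking them gives a standard normal matrix $\mG$ with $m=m_r+m_o$ rows. The subscripts $r$ and $o$ denote the corresponding blocks of any array with $m$ rows. Either block may be empty.

For integers $0\le b\le a$ with $a\ge1$, and any $z>0$, the inequality $\binom ab(z/a)^b\le e^z$ gives
\begin{equation}
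\log\binom ab\le b\log(a/z)+z.
\label{eq:binom}
\end{equation}

\subsection{Basic Properties of Random Matrices}
We use three standard facts, valid for every $T>0$.
\begin{itemize}
\item A $\sigma$-Lipschitz function of a standard normal vector exceeds its mean by more than $\sigma\sqrt{2T}$ with probability at most $e^{-T}$.
\item An $m\times2$ standard normal matrix maps every unit vector to a vector of norm at least $\sqrt m-\sqrt2-\sqrt{2T}$, except with probability $e^{-T}$ \cite{davidson01}.
\item The empirical distribution function of $k$ i.i.d.\ variables is uniformly within $\sqrt{T/(2k)}$ of the true one, except with probability $2e^{-T}$ (the DKW inequality \cite{massart90}).
\end{itemize}

\begin{theorem}[Transportation inequality \cite{talagrand96}]
\label{thm:T2}
If the law of $\vw\in\bR^m$ has relative entropy $D$ with respect to the standard normal law, then $\vw$ can be coupled with a standard normal $\vw'$ so that $\bE\|\vw-\vw'\|_2^2\le2D$.
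\end{theorem}

\begin{theorem}[Gaussian min-max theorem {\cite{gordon88}, \cite[Thm.~II.1(i)]{toh14}}]
\label{thm:gordon}
Let $\vu$ and $\vv$ range over compact subsets of $\bR^m$ and $\bR^n$, let $\psi$ be continuous, and let $\vg\in\bR^n$ and $\vh\in\bR^m$ be independent standard normal vectors. Then
\[
\bP\Big\{\min_\vu\max_\vv\,\ip{\vu,\mG\vv}+\psi(\vu,\vv)<0\Big\}
\le2\bP\Big\{\min_\vu\max_\vv\,\|\vu\|_2\ip{\vg,\vv}+\|\vv\|_2\ip{\vh,\vu}+\psi(\vu,\vv)\le0\Big\}.
\]
\end{theorem}

\begin{lemma}[Reaching a convex set]
\label{lem:reach}
Let $\cT\subset\bR^n$ be a finite set of vectors of norm $\xi$, and let $\cC\subset\bR^m$ be nonempty, closed, and convex. Then
\[
\bP\{\mG\conv(\cT)\cap\cC=\varnothing\}\le2\bP\Big\{\max_{\vv\in\cT}\ip{\vg,\vv}\le\dist(\xi\vh,\cC)\Big\}.
\]
\end{lemma}
\begin{proof}
First let $\cC$ be compact, and put $\psi(\vu)=-\min_{\vc\in\cC}\ip{\vu,\vc}$. If the two sets are disjoint, some unit vector $\vu$ has $\max_{\vv\in\cT}\ip{\vu,\mG\vv}+\psi(\vu)<0$. Apply Theorem~\ref{thm:gordon}, and note that $\xi\ip{\vh,\vu}+\psi(\vu)\ge-\dist(\xi\vh,\cC)$. For general $\cC$, intersect it with a ball and let the radius tend to infinity.
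\end{proof}

\subsection{Gaussian Mean Width}
Let $w(\cT)=\bE\sup_{\vv\in\cT}\ip{\vg,\vv}$. For a symmetric set $\cT\subset\xi\cB_2^n$, the Chevet--Gordon inequality \cite{gordon85} and \cite[Lem.~2.1]{plan14} state, respectively, that
\begin{equation}
\bE\sup_{\vv\in\cT}\|\mG\vv\|_2\le w(\cT)+\xi\sqrt m,\qquad
\bE\sup_{\vv\in\cT}\Big|\frac{\|\mG\vv\|_1}{m}-\sqrt{\frac2\pi}\|\vv\|_2\Big|\le\frac{4w(\cT)}{\sqrt m}.
\label{eq:width}
\end{equation}

\begin{lemma}[Short vectors]
\label{lem:short}
Let $\cT=a\cB_1^n\cap\xi\cB_2^n$ and $L,T>0$. Then $w(\cT)\le a\sqrt{2L}+\xi\sqrt{ne^{-L}}$, and with probability at least $1-e^{-T}$,
\[
\sup_{\vv\in\cT}\|\mG\vv\|_2\le a\sqrt{2L}+\xi\big(\sqrt{ne^{-L}}+\sqrt m+\sqrt{2T}\big).
\]
\end{lemma}
\begin{proof}
Bound each $|[\vg]_i|$ by $\sqrt{2L}+(|[\vg]_i|-\sqrt{2L})_+$. The last term has second moment at most $e^{-L}$, so Cauchy--Schwarz gives the first claim. The second follows from (\ref{eq:width}) and concentration.
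\end{proof}

\subsection{Random Uniform Tessellations}
A Gaussian hyperplane separates two unit vectors at angle $\theta$ with probability $\theta/\pi$. We also need the cost of undoing a separation. The squared distance from $(a,b)\in\bR^2$ to the set of points whose coordinates have nonnegative product is
\[
q(a,b)=\min(a^2,b^2)\,\mathbf 1\{ab<0\}.
\]

\begin{definition}[Separation costs]
Let $g,g'$ be jointly Gaussian standard normal variables with correlation $\cos\theta$. For $u\ge0$ and $d\in[0,1]$, put
\[
p_\theta(u)=\bP\{q(g,g')>u\},\qquad
\Phi(\theta,d)=\int_0^\infty(p_\theta(u)-d)_+\,du,\qquad
\Gamma(\theta)=1-(\cos\theta)_+.
\]
\end{definition}
Thus $\Phi(\theta,d)$ is the mean of $q(g,g')$ after its largest values, of total probability $d$, are replaced by zero.

\begin{lemma}[Properties of the costs]
\label{lem:cost}
For $\theta,\theta'\in(0,\pi]$,
\begin{gather}
p_\theta(u)=\frac2\pi\int_0^{\theta/2}e^{-u/(2\sin^2\phi)}\,d\phi,\qquad
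|p_\theta(u)-p_{\theta'}(u)|\le\frac{|\theta-\theta'|}{\pi},\qquad
\int_0^\infty\sqrt{p_\theta(u)}\,du\le\theta^{5/2},
\label{eq:p}\\
\Phi(\theta,0)=\frac{\theta-\sin\theta}{\pi},\qquad
\Phi(\theta,d)\ge\frac{(\theta-\pi d)_+^3}{6\pi^2}.
\label{eq:Phi}
\end{gather}
\end{lemma}
\begin{proof}
Write $(g,g')=R(\sin\phi,\sin(\phi-\theta))$, where $\phi$ is uniform and independent of $R$, and $\bP\{R^2>v\}=e^{-v/2}$. The signs differ when $\phi\in(0,\theta)$ modulo $\pi$, and $q=R^2\sin^2\phi$ on the first half of this interval. Symmetry gives the formula for $p_\theta$. It implies the Lipschitz bound and $p_\theta(u)\le\theta e^{-2u/\theta^2}$, which proves (\ref{eq:p}). Integrating the formula in $u$ gives $\Phi(\theta,0)$.

The difference $p_\theta(0)-p_\theta(u)$ is nondecreasing in $\theta$, and at $\theta=\pi$ it equals $\bP\{g^2\le u\}\le\sqrt{2u/\pi}$. Hence $\Phi(\theta,d)\ge\int_0^\infty(\theta/\pi-d-\sqrt{2u/\pi})_+\,du$, which is the last claim.
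\end{proof}

\section{Sharp Random Tessellations for Sparse Signals}
\label{sec:main}
We first specify when two signals have nearly the same hybrid measurements. Noise is allowed on both signals, since either of them could have produced the data.

\begin{definition}[Confusable pairs]
\label{def:conf}
Let $d\in[0,1]$ and $\epsilon_r,\epsilon_o\ge0$. Nonzero vectors $\vx,\hat\vx$ are $(d,\epsilon_r,\epsilon_o)$-confusable if
\[
\|\mA_r(\vx-\hat\vx)\|_2^2\le\epsilon_r^2\big(\|\vx\|_2^2+\|\hat\vx\|_2^2\big)
\]
and there are $\ve,\hat\ve\in\bR^{m_o}$ such that
\[
\frac{\|\ve\|_2^2}{\|\vx\|_2^2}+\frac{\|\hat\ve\|_2^2}{\|\hat\vx\|_2^2}\le\epsilon_o^2,\qquad
\big|\{i\mid[\mA_o\vx+\ve]_i\,[\mA_o\hat\vx+\hat\ve]_i<0\}\big|\le dm_o.
\]
\end{definition}

The setting of \cite[Thm.~4]{tai19} is $m_r=0$ and $\hat\ve=0$. The quantity which governs confusability is
\begin{equation}
J(\theta)=m_r\big(\sqrt{\Gamma(\theta)}-\epsilon_r\big)_+^2+m_o\big(\sqrt{\Phi(\theta,d)}-\epsilon_o\big)_+^2.
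\label{eq:J}
\end{equation}
We also put
\[
L(\theta)=\log(e+n\theta^2/s),\qquad M(\theta)=m_r\theta^2+m_o\theta^3,\qquad \ell(\theta)=\log\log(50/\theta).
\]
Note that $J(\theta)\le M(\theta)$ and $\ell(\theta)\ge1$ on $(0,\pi]$.

\begin{theorem}[Hybrid tessellations for sparse signals]
\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $n,m_r,m_o$ be arbitrary, $s\ge1$, and $t\ge0$. With probability at least $1-e^{-t}$, simultaneously for all $d,\epsilon_r,\epsilon_o$, every $(d,\epsilon_r,\epsilon_o)$-confusable pair $\vx,\hat\vx\in\cK_{n,s}$ with $\theta=\theta(\vx,\hat\vx)>0$ satisfies
\begin{equation}
J(\theta)\le4sL(\theta)+\eta M(\theta)+C_\eta\big(s\ell(\theta)+t\theta^2\big).
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{theorem}[Converse]
\label{thm:converse}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Fix $d,\epsilon_r,\epsilon_o$ and $\theta\in(0,\pi/2]$. Suppose that $s\ge C_\eta$, $n\theta^2/s\ge C_\eta$, and
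\begin{equation}
J(\theta)\le4sL(\theta)-\eta M(\theta).
\label{eq:conv}
\end{equation}
Then, with probability at least $1-\eta$, there is a $(d,\epsilon_r,\epsilon_o)$-confusable pair $\vx,\hat\vx\in\cK_{n,s}$ with $|\theta(\vx,\hat\vx)-\theta|\le\eta\theta$. Moreover, all but at most $dm_o$ of the products in Definition~\ref{def:conf} are strictly positive.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:converse}.
\end{proof}

The two theorems have a common interpretation. For a fixed pair of unit vectors at angle $\theta\le\pi/2$, the number $J(\theta)$ is approximately the squared distance by which $(\mG\vx,\mG\hat\vx)$ must move before the pair becomes confusable. Choosing a signal after seeing $\mG$ is worth a move of squared length $2sL(\theta)$, and there are two signals.

The difficulty in Theorem~\ref{thm:main} is to show that a coordinated choice of the two signals gains nothing more. The following lemma does this for the positions of their entries.

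\begin{lemma}[Rearrangements of a pair]
\label{lem:rearr}
Let $\mX=[\vx_1,\vx_2]\in\bR^{n\times2}$. Suppose that its nonzero rows take the distinct values $\vv_1^*,\dots,\vv_k^*$, with multiplicities $n_1,\dots,n_k$, and put $\lambda_l=\sum_{j=1}^2\|\vx_j\|_1|[\vv_l]_j|$. If $f:\bR^{m\times2}\to\bR$ is $1$-Lipschitz for $\|\cdot\|_F$, then
\[
\bE\max_{\mX'}f(\mG\mX')\le\bE f(\mG\mX)+\Big(2\sum_{l=1}^k\lambda_l\log\binom n{n_l}\Big)^{1/2},
\]
where $\mX'$ ranges over the row permutations of $\mX$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:rearr}.
\end{proof}

For a direct comparison with \cite{tai19}, we specialize Theorem~\ref{thm:main} to binary measurements and suppress the constants.

\begin{corollary}[Noisy one-bit tessellations]
\label{cor:onebit}
For every $\gamma\in(0,1)$ there are $C_\gamma,c_\gamma>0$ such that the following holds. Let $\sqrt{s/n}\le\delta<1$ and $m_o\ge C_\gamma\delta^{-3}s\log(en/s)$. With probability at least $1-\exp(-c_\gamma\delta m_o)$, all nonzero $\vx,\hat\vx\in\cK_{n,s}$ and all $\ve_o$ with $\|\ve_o\|_2\le c_\gamma\delta^{3/2}\|\vx\|_2$ satisfy
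\[
\Big\|\frac{\vx}{\|\vx\|_2}-\frac{\hat\vx}{\|\hat\vx\|_2}\Big\|_2\le\theta(\vx,\hat\vx)\le\max\{\delta,(\pi+\gamma)d\},
\]
where $d$ is the fraction of entries in which $\sign(\mA_o\vx+\ve_o)$ and $\sign(\mA_o\hat\vx)$ differ.
\end{corollary}
\begin{proof}
By (\ref{eq:Phi}), there is $a=a(\gamma)\in(0,1)$ such that $\Phi(\theta,d)\ge4a\theta^3$ whenever $\theta>(\pi+\gamma)d$. If $c_\gamma\le\sqrt a$, a pair violating the conclusion thus has $J(\theta)\ge am_o\theta^3$. Apply Theorem~\ref{thm:main} with $m_r=0$, $\eta=a/2$, and $t=c_\gamma\delta m_o$. Since $L(\theta)+\ell(\theta)\le C\log(en/s)$ for $\theta\ge\delta$, we get
\[
\tfrac a2m_o\theta^3\le C_\eta\big(s\log(en/s)+c_\gamma m_o\theta^3\big).
\]
This is impossible when $c_\gamma$ is small and $C_\gamma$ is large.
\end{proof}

Relative to (\ref{eq:old}), the power $\delta^{-4}$ becomes $\delta^{-3}$ and the admissible noise grows from $\delta^3$ to $\delta^{3/2}$. The condition $\delta\ge\sqrt{s/n}$ is automatic when $n\ge m_o$. The condition $s\ge Cm_o$ is removed; together with the rest of (\ref{eq:old}), it forces $\log(n/s)\le\delta^4/(CC')$.

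The noise exponent cannot be improved: for a fixed pair, cancelling the mismatched entries of $\mA_o\vx$ has mean squared cost $\bE[g^2\mathbf 1\{gg'<0\}]\le\theta^3$. Also, the coefficient of $d$ is printed as $1$ in \cite{tai19}, but it cannot be smaller than $\pi$ in Corollary~\ref{cor:onebit}, because $d\to\theta/\pi$ for a fixed noiseless pair as $m_o\to\infty$.

\section{Measurement Design and Recovery for Hybrid CS}
\label{sec:design}
This section concerns noiseless measurements. Define
\[
\Theta=\sup\{\theta(\vx,\hat\vx)\mid\vx,\hat\vx\in\cK_{n,s}\setminus\{0\},\ \mA_r\vx=\mA_r\hat\vx,\ \sign(\mA_o\vx)=\sign(\mA_o\hat\vx)\}.
\]
This is the worst angular error of a consistent estimate. The best worst-case angular error of any decoder lies between $\Theta/2$ and $\Theta$. We consider sequences of parameters $(n,s,\delta,m_r,m_o)$ such that
\begin{equation}
0<\delta\le1,\qquad s\to\infty,\qquad\frac{\log(n\delta^2/s)}{\log\log(50/\delta)}\to\infty.
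\label{eq:regime}
\end{equation}
The last condition holds, for example, if $n/s\to\infty$ and $\delta\ge(s/n)^{1/2-a}$ for a fixed $a>0$. Put
\[
\rho=\frac{m_r(1-\cos\delta)+m_o(\delta-\sin\delta)/\pi}{4s\log(n\delta^2/s)}.
\]

\subsection{Exact Threshold and Split of the Bit Budget}
\begin{theorem}[Threshold for hybrid CS]
\label{thm:threshold}
Assume (\ref{eq:regime}). If $\liminf\rho>1$, then $\bP\{\Theta\le\delta\}\to1$. If $\limsup\rho<1$, then $\bP\{\Theta\le\delta\}\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:apps}.
\end{proof}

For $m_r=0$ and $\delta\to0$, the threshold is $m_o\sim24\pi\delta^{-3}s\log(n\delta^2/s)$. In general it is a straight line in the $(m_r,m_o)$-plane, along which one linear measurement replaces
\[
\chi(\delta)=\frac{\pi(1-\cos\delta)}{\delta-\sin\delta}=\frac{3\pi}{\delta}\big(1+O(\delta^2)\big)
\]
binary ones. Suppose that a linear measurement is charged $B$ bits and treated as exact, as in the experiments of \cite{tai19}. The least budget $Bm_r+m_o$ which ensures $\Theta\le\delta$ with high probability is then
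\[
(4+o(1))\,s\log\frac{n\delta^2}{s}\,\min\Big\{\frac{B}{1-\cos\delta},\frac{\pi}{\delta-\sin\delta}\Big\}.
\]
To first order, it is optimal to use only binary measurements if $B>\chi(\delta)$, and only linear ones if $B<\chi(\delta)$. For $B=32$, the change occurs at $\delta\approx0.29$ radians. This conclusion concerns worst-case directions in $\cK_{n,s}$. It does not conflict with the gains reported in \cite{tai19} for random, exactly sparse signals in noise.

\subsection{Recovery by Linear Programming}
Since $\cK_{n,s}$ is not convex, Theorem~\ref{thm:threshold} does not itself provide an efficient decoder. Algorithm~\ref{alg:lp} adds the linear measurements to the program of Plan and Vershynin \cite{plan13}. It does not need to know $s$.

\begin{algorithm}
\caption{Hybrid Linear Program}
\label{alg:lp}
\textbf{Input:} $\mA_r$, $\mA_o$, $\vy_r$, $\vy_o$

Minimize $\|\vz\|_1$ over $\vz\in\bR^n$ and $\alpha\ge0$, subject to

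1) $\mA_r\vz=\alpha\vy_r$

2) $[\vy_o]_i[\mA_o\vz]_i\ge0$ for $i=1,\dots,m_o$

3) $\sqrt{m_r}\,\alpha\|\vy_r\|_1+\sqrt{m_o}\,\ip{\vy_o,\mA_o\vz}=1$

\textbf{Return:} a minimizer $\hat\vx=\vz$
\end{algorithm}

\begin{theorem}[Successful recovery with Algorithm~\ref{alg:lp}]
\label{thm:lp}
Assume (\ref{eq:regime}), $\delta\to0$, and $\liminf\rho>1$. With probability tending to one, for every nonzero $\vx\in\cK_{n,s}$, Algorithm~\ref{alg:lp} applied to the noiseless measurements of $\vx$ returns $\hat\vx$ with $\theta(\vx,\hat\vx)\le\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:apps}.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We have determined to first order when two effectively sparse signals can be confused by Gaussian hybrid measurements, allowing for noise and mismatched signs. The result gives the exact threshold for consistent direction estimates and the exchange rate between the two types of measurements. It does not determine where the minimax error lies in $[\Theta/2,\Theta]$, and it does not analyze the greedy algorithms of \cite{tai19}. These questions, and the removal of the term $\ell(\theta)$ from (\ref{eq:main}), are left for future work.

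\appendices
\section{Proof of Lemma \ref{lem:rearr}}
\label{pf:rearr}
Order the values so that $\lambda_1\ge\dots\ge\lambda_k$, and put $h_l=\log\binom n{n_l}$. A row permutation $\mX'$ is specified by disjoint sets $\cS_1,\dots,\cS_k$ with $|\cS_l|=n_l$. If $\vg_i$ is the $i$th column of $\mG$, then
\[
\mG\mX'=\sum_l\sqrt{n_l}\,\vw(\cS_l)\vv_l^*,\qquad\vw(\cS)=|\cS|^{-1/2}\sum_{i\in\cS}\vg_i.
\]
For fixed disjoint sets, the vectors $\vw(\cS_l)$ are independent and standard normal. Let $\vw_1,\dots,\vw_k$ be these vectors for the maximizing $\mX'$, with ties broken by a fixed order.

A union bound over $(\cS_1,\dots,\cS_l)$ shows that the law of $(\vw_1,\dots,\vw_l)$ has density at most $e^{h_1+\dots+h_l}$ with respect to the standard normal law. Let $D_l$ be the expected relative entropy, with respect to the standard normal law, of the conditional law of $\vw_l$ given $\vw_1,\dots,\vw_{l-1}$. The chain rule gives
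\[
D_1+\dots+D_l\le h_1+\dots+h_l,\qquad l=1,\dots,k.
\]
Since the $\lambda_l$ are nonnegative and nonincreasing, summation by parts yields $\sum_l\lambda_lD_l\le\sum_l\lambda_lh_l$.

Apply Theorem~\ref{thm:T2} to each conditional law. This generates $\vw_l'$ from $\vw_1,\dots,\vw_l$ and fresh randomness, with $\bE\|\vw_l-\vw_l'\|_2^2\le2D_l$. Given all $\vw_i,\vw_i'$ with $i<l$, the vector $\vw_l'$ is standard normal. Hence the $\vw_l'$ are independent, and $\mZ'=\sum_l\sqrt{n_l}\,\vw_l'\vv_l^*$ has the law of $\mG\mX$.

Let $\mZ=\sum_l\sqrt{n_l}\,\vw_l\vv_l^*$, so that $f(\mZ)$ is the maximum in the lemma. By Cauchy--Schwarz in each column,
\[
\|\mZ-\mZ'\|_F^2\le\sum_{j=1}^2\Big(\sum_ln_l|[\vv_l]_j|\Big)\Big(\sum_l|[\vv_l]_j|\,\|\vw_l-\vw_l'\|_2^2\Big)=\sum_l\lambda_l\|\vw_l-\vw_l'\|_2^2.
\]
Therefore $\bE f(\mZ)-\bE f(\mZ')\le(\bE\|\mZ-\mZ'\|_F^2)^{1/2}\le(2\sum_l\lambda_lh_l)^{1/2}$.

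\section{Proof of Theorem \ref{thm:main}}
\label{pf:main}
We split each pair into a few large rows, the remaining rounded rows, and a short remainder. These are handled by a union bound, Lemma~\ref{lem:rearr}, and Lemma~\ref{lem:short}, respectively.

Fix $\zeta\in(0,1/8)$, to be chosen in terms of $\eta$. For an integer $\nu\ge0$, put $\vartheta=\pi2^{-\nu}$. It suffices to treat the pairs with $\theta\in(\vartheta/2,\vartheta]$ with failure probability at most $2^{-\nu-1}e^{-t}$. Write $L,M,\ell$ for $L(\vartheta),M(\vartheta),\ell(\vartheta)$, and set
\[
\kappa=\frac{s}{\vartheta^2}\ge\pi^{-2},\qquad
\xi=\frac{\zeta\vartheta}{\sqrt{\log(50/\vartheta)}},\qquad
S=M+sL+K_\zeta(s\ell+t\vartheta^2).
\]
Here $K_\zeta$ is a sufficiently large constant depending only on $\zeta$. Note that $L=\log(e+n/\kappa)$.

\emph{(Step 1) Rounding and types.}
Let $\mX=[\vx/\|\vx\|_2,\hat\vx/\|\hat\vx\|_2]$. Round each entry toward zero to a multiple of $\tau=\xi^2/\sqrt s$. Call the result $\mY=[\vy_1,\vy_2]$, and write $\mX-\mY=[\vr_1,\vr_2]$. With $a_j=\|\vy_j\|_1/\sqrt s\in[0,1]$, we have
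\begin{equation}
\|\vr_j\|_1\le(1-a_j)\sqrt s,\qquad\|\vr_j\|_2^2\le\tau\|\vr_j\|_1\le\xi^2.
\label{eq:round}
\end{equation}
Each column turns by at most $\arcsin\xi$. Thus $\theta'=\theta(\vy_1,\vy_2)$ satisfies $|\theta'-\theta|\le\pi\xi$ and $0<\theta'\le2\vartheta$.

Let $k(u)$ be the number of rows of $\mY$ whose $\ell_1$-norm exceeds $u$, and let $u_0=\vartheta^2/\sqrt s$. Since $\int_0^\infty k(u)\,du\le2\sqrt s$, some $u\in[u_0,e^{1/\zeta}u_0]$ has $uk(u)\le2\zeta\sqrt s$. Fix such a $u$ and write $\mY=\mH+\mV$, where $\mH$ contains these $k=k(u)$ large rows and $\mV$ contains the others. Then $\|\mV\|_F^2\le2u\sqrt s$, so
\begin{equation}
k\le2\zeta\kappa,\qquad\|\mV\|_F^2\le C_\zeta\vartheta^2,\qquad k\|\mV\|_F^2\le4\zeta s.
\label{eq:head}
\end{equation}
The \emph{type} of the pair consists of $\mH$ and the multiset of nonzero rows of $\mV$. Matrices $\mY$ of the same type differ by a permutation of the rows outside the support of $\mH$. In particular, the type determines $k$, $a_1$, $a_2$, $\theta'$, $\mY^*\mY$, and $\|\mV\|_F$.

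We count the types that occur. The entries of $\mY/\tau$ are integers whose absolute values sum to at most $N=\lfloor2\zeta^{-2}\kappa\log(50/\vartheta)\rfloor$. By (\ref{eq:binom}) with $z=\kappa$, the number of matrices $\mH$ with $k$ nonzero rows is at most
\[
\binom nk4^k\binom{N+2k}{2k}\le\exp(kL+C_\zeta\kappa\ell).
\]
The rows of $\mV$ have $\ell_1$-norm at most $e^{1/\zeta}u_0$, so they lie in a fixed set of $Q\le C_\zeta\log^2(50/\vartheta)$ points. There are at most $(N+1)^Q\le\exp(C_\zeta\kappa)$ multisets, where we used $1/\vartheta\le\sqrt\kappa$.

To each type, assign $T=kL+C_\zeta'\kappa\ell+t$. Since $k\le\kappa$ and $2^\nu\le\pi\sqrt\kappa$, we can choose $C_\zeta'$ so that
\begin{equation}
T\ge\max(1,\kappa),\qquad\sum_{\text{types}}13e^{-T}\le2^{-\nu-1}e^{-t}.
\label{eq:union}
\end{equation}
For large $K_\zeta$, (\ref{eq:head}) gives
\begin{equation}
\vartheta^2T\le4\zeta S,\qquad\|\mV\|_F^2T\le4\zeta S.
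\label{eq:small}
\end{equation}
From now on, fix a type. By (\ref{eq:union}), we may discard an event of probability $13e^{-T}$.

\emph{(Step 2) Typical measurements.}
For $\mZ\in\bR^{m\times2}$, let $F_\mZ(u)$ be the number of rows of $\mZ_o$ at which $q>u$. Let $\cG$ be the set of $\mZ$ satisfying
\begin{align}
\|\mZ_r\vb\|_2&\ge(\sqrt{m_r}-3\sqrt T)\|\mY\vb\|_2&&\text{for all }\vb\in\bR^2,\label{eq:G1}\\
|F_\mZ(u)-m_op_{\theta'}(u)|&\le C(\sqrt{m_o\vartheta T}+T)&&\text{for all }u\ge0.\label{eq:G2}
\end{align}
This set depends only on the type. For a fixed $\mY$ of the type,
\begin{equation}
\bP\{\mG\mY\notin\cG\}\le5e^{-T}.
\label{eq:typical}
\end{equation}
Indeed, (\ref{eq:G1}) fails with probability at most $e^{-T}$ by the singular value bound. Bernstein's inequality gives (\ref{eq:G2}) at $u=0$, except with probability $2e^{-T}$. Given the set of rows at which $q>0$, their values of $q$ are i.i.d.\ with tail function $p_{\theta'}(u)/p_{\theta'}(0)$. The DKW inequality therefore extends the bound to all $u$, with an additional error $\sqrt{F_\mZ(0)T/2}$ and an additional failure probability $2e^{-T}$.

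\emph{(Step 3) All rounded pairs of the type.}
Put $\omega_j=a_j+\sqrt\zeta$ and $\mD=\mathrm{diag}(\omega_1,\omega_2)^{-1/2}$, and define
\[
f(\mU)=\inf_{\mZ\in\cG}\|(\mU-\mZ)\mD\|_F.
\]
Condition on the $k$ columns of $\mG$ indexed by the nonzero rows of $\mH$. By (\ref{eq:typical}) and Markov's inequality, except with probability $10e^{-T}$, a fixed representative $\mY$ has $\mG\mY\in\cG$ with conditional probability at least $1/2$. For every $\mY$ of the type, $f(\mG\mY)$ is a Lipschitz function of the other columns, with constant $\sigma=\zeta^{-1/4}\|\mV\|_F$. By concentration, its conditional mean for the representative is at most $C\sigma$.

Apply Lemma~\ref{lem:rearr}, on the other $n-k$ coordinates, to the matrix $\mV\mD$ and the $1$-Lipschitz function $\mU\mapsto f(\mG\mH+\mU\mD^{-1})$. Let $\vv_l^*$ and $n_l$ be the nonzero row values of $\mV$ and their multiplicities. The $j$th column of $\mV$ has $\ell_1$-norm at most $\omega_j\sqrt s$, so the weights in the lemma satisfy $\lambda_l\le\sqrt s\|\vv_l\|_1\le C_\zeta\vartheta^2$. By (\ref{eq:binom}) with $z=\kappa/Q$,
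\[
\sum_l\lambda_l\log\binom{n-k}{n_l}\le\sum_l\sqrt s\|\vv_l\|_1\Big(n_l(L+\log Q)+\frac\kappa Q\Big)\le(a_1+a_2)sL+C_\zeta s\ell.
\]
The last term is at most $\zeta S$ for large $K_\zeta$. The maximum of $f(\mG\mY)$ over the type is also $\sigma$-Lipschitz, and $\sigma^2T\le4\sqrt\zeta S$ by (\ref{eq:small}). Hence, except with total probability $11e^{-T}$, this maximum is at most $\sqrt{2(a_1+a_2)sL}+C\zeta^{1/4}\sqrt S$. On this event, for every $\mY$ of the type there is $\mZ=[\vz_1,\vz_2]\in\cG$ with
\begin{equation}
\sum_{j=1}^2\frac{\|\mG\vy_j-\vz_j\|_2^2}{\omega_j}\le2(a_1+a_2)sL+C\zeta^{1/4}S.
\label{eq:body}
\end{equation}

\emph{(Step 4) The remainder.}
By (\ref{eq:G2}), every $\mZ\in\cG$ has $F_\mZ(0)\le b:=C(m_o\vartheta+T)$. Let $\cF$ be the family of row sets consisting of all linear rows and at most $b$ binary rows. Then $|\cF|\le(50/\vartheta)^b(1+\vartheta/50)^{m_o}$, so
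\[
\log|\cF|\le C(m_o\vartheta+T)\log(50/\vartheta).
\]
For $j=1,2$, apply Lemma~\ref{lem:short} to each $[\mG]_\cI$, $\cI\in\cF$, with $T+\log|\cF|$ in place of $T$. We have $ne^{-L}\le\kappa\le T$ and
\[
\xi^2(|\cI|+T+\log|\cF|)\le C\zeta^2\vartheta^2(m_r+m_o\vartheta+T)\le C\zeta^2S.
\]
Thus, except with probability $2e^{-T}$, all $\cI\in\cF$ and all $\vr_j$ obeying (\ref{eq:round}) satisfy $\|[\mG]_\cI\vr_j\|_2\le(1-a_j)\sqrt{2sL}+C\zeta\sqrt S$. With $\omega_j'=1-a_j+\sqrt\zeta$, it follows that
\begin{equation}
\sum_{j=1}^2\frac{\|[\mG]_\cI\vr_j\|_2^2}{\omega_j'}\le2(2-a_1-a_2)sL+C\sqrt\zeta S.
\label{eq:tail}
\end{equation}

Take any pair of the type and its matrix $\mZ$ from (\ref{eq:body}). Let $\cI\in\cF$ consist of the linear rows and the rows of $\mZ_o$ at which $q>0$. In each column, use
\[
\|\vu+\vv\|_2^2\le(\omega_j+\omega_j')\Big(\frac{\|\vu\|_2^2}{\omega_j}+\frac{\|\vv\|_2^2}{\omega_j'}\Big),\qquad\omega_j+\omega_j'=1+2\sqrt\zeta.
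\]
Adding (\ref{eq:body}) and (\ref{eq:tail}), we obtain
\begin{equation}
\|[\mG\mX-\mZ]_\cI\|_F^2\le4sL+C\zeta^{1/4}S.
\label{eq:close}
\end{equation}
The rest of the proof is deterministic, so it holds for all $d,\epsilon_r,\epsilon_o$ at once.

\emph{(Step 5) The cost of confusion.}
Suppose that the pair is $(d,\epsilon_r,\epsilon_o)$-confusable. Let $\vb$ be the unit vector proportional to $(\|\vx\|_2,-\|\hat\vx\|_2)$. Then $\|\mG_r\mX\vb\|_2\le\sqrt{m_r}\epsilon_r$ and
\[
\|\mX\vb\|_2^2=1-2|[\vb]_1[\vb]_2|\cos\theta\ge\Gamma(\theta).
\]
By (\ref{eq:round}) and (\ref{eq:G1}), $\|\mZ_r\vb\|_2\ge(\sqrt{m_r}-3\sqrt T)_+(\sqrt{\Gamma(\theta)}-2\xi)_+$. Since $\Gamma(\theta)\le\vartheta^2$, (\ref{eq:small}) gives
\begin{equation}
\|\mG_r\mX-\mZ_r\|_F\ge\sqrt{m_r}\big(\sqrt{\Gamma(\theta)}-\epsilon_r\big)-C\sqrt{\zeta S}.
\label{eq:lin}
\end{equation}

Next, let $\mU=\mG_o\mX+\sqrt{m_o}[\ve/\|\vx\|_2,\hat\ve/\|\hat\vx\|_2]$. Let $\cI'$ be the set of binary rows in $\cI$ at which the two entries of $\mU$ have nonnegative product. At most $dm_o$ binary rows of $\cI$ are omitted, so the definition of $q$ gives
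\[
\|[\mU-\mZ_o]_{\cI'}\|_F^2\ge\sum_{i\in\cI'}q([\mZ_o]_i)\ge\int_0^\infty(F_\mZ(u)-dm_o)_+\,du.
\]
Put $\Delta=m_o\xi+C(\sqrt{m_o\vartheta T}+T)$, so that $\vartheta^2\Delta\le C\sqrt\zeta S$. By (\ref{eq:p}), (\ref{eq:G2}), and $F_\mZ\ge0$,
\[
F_\mZ(u)\ge m_op_\theta(u)-\min\{m_op_\theta(u),\Delta\}\ge m_op_\theta(u)-\sqrt{\Delta m_op_\theta(u)}.
\]
The integral is therefore at least $m_o\Phi(\theta,d)-\sqrt{\Delta m_o}\,\vartheta^{5/2}\ge m_o\Phi(\theta,d)-C\zeta^{1/4}S$. Since $\|\mU-\mG_o\mX\|_F\le\sqrt{m_o}\epsilon_o$,
\begin{equation}
\|[\mG_o\mX-\mZ_o]_{\cI'}\|_F\ge\sqrt{m_o}\big(\sqrt{\Phi(\theta,d)}-\epsilon_o\big)-C\zeta^{1/8}\sqrt S.
\label{eq:bin}
\end{equation}

The rows in (\ref{eq:lin}) and (\ref{eq:bin}) form disjoint subsets of $\cI$. Comparing with (\ref{eq:close}), we find
\[
J(\theta)\le4sL+C\zeta^{1/8}S.
\]
Finally, $L\le L(\theta)+\log4$, $M\le8M(\theta)$, $\ell\le\ell(\theta)$, and $\vartheta\le2\theta$. If $sL(\theta)>M(\theta)$, then (\ref{eq:main}) is trivial because $J(\theta)\le M(\theta)$. Otherwise $S\le9M(\theta)+C_\zeta(s\ell(\theta)+t\theta^2)$, and the choice $\zeta=c\eta^8$ proves (\ref{eq:main}).

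\section{Proof of Theorem \ref{thm:converse}}
\label{pf:converse}
Write $J,M,L$ for their values at $\theta$. From (\ref{eq:conv}) and $J\le M$,
\begin{equation}
M\le4sL/\eta,\qquad\sqrt{J/2}\le\sqrt{2sL/(1+\eta)}\le(1-\eta/4)\sqrt{2sL}.
\label{eq:slack}
\end{equation}
Let $\zeta=c\eta^{5/2}$ with a small $c$, and put $k=\lceil s/(\zeta\theta)^2\rceil$ and $\sigma=\sqrt s-\sqrt2$. For large $C_\eta$ we have $k\le n-2$. Let $\cT$ be the set of vectors supported in $\{3,\dots,n\}$ with exactly $k$ nonzero entries, each equal to $\pm\sigma/k$. Their common norm is $\xi=\sigma/\sqrt k\le\zeta\theta$.

\emph{(Step 1) Construction.}
Fix unit vectors $\vx_0,\hat\vx_0$ at angle $\theta$, supported in $\{1,2\}$. Put
\[
\vz=\mG\vx_0,\qquad\hat\vz=\mG\hat\vx_0,\qquad y_i=\sign([\vz_o+\hat\vz_o]_i),\qquad w_i=y_i[\vz_o]_i.
\]
Let $\cE$ index the $\lfloor dm_o/2\rfloor$ smallest $w_i$. For $\vc\in\bR^m$, define the convex functions
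\[
R_r(\vc)=\Big\|\vc_r+\frac{\vz_r-\hat\vz_r}2\Big\|_2,\qquad
R_o(\vc)=\Big(\sum_{i\notin\cE}\big(w_i+y_i[\vc_o]_i-m_o^{-1/2}\big)_-^2\Big)^{1/2}.
\]
Let $\cC=\{\vc\mid R_r(\vc)\le\epsilon_r\sqrt{m_r/2},\ R_o(\vc)\le\epsilon_o\sqrt{m_o/2}\}$. Define $\hat\cE$ and $\hat\cC$ by exchanging $\vz$ and $\hat\vz$. All these sets depend only on the first two columns of $\mG$.

Suppose that $\vv,\hat\vv\in\conv(\cT)$ satisfy $\mG\vv\in\cC$ and $\mG\hat\vv\in\hat\cC$. We check that $\vx=\vx_0+\vv$ and $\hat\vx=\hat\vx_0+\hat\vv$ are as required. Both have $\ell_1$-norm at most $\sqrt s$ and $\ell_2$-norm at least $1$, and their angle is within $2\xi\le\eta\theta$ of $\theta$. Both $\mG_r\vx$ and $\mG_r\hat\vx$ lie within $\epsilon_r\sqrt{m_r/2}$ of $(\vz_r+\hat\vz_r)/2$, so $\|\mA_r(\vx-\hat\vx)\|_2^2\le2\epsilon_r^2$. The bound on $R_o$ provides $\ve$ with $\|\ve\|_2^2\le\epsilon_o^2/2$ and $y_i[\mA_o\vx+\ve]_i>0$ for $i\notin\cE$. The same holds for $\hat\vx$ outside $\hat\cE$, and $|\cE\cup\hat\cE|\le dm_o$.

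Apply Lemma~\ref{lem:reach} conditionally on the first two columns. By symmetry between $\cC$ and $\hat\cC$, it remains to prove
\begin{equation}
\bP\Big\{\max_{\vv\in\cT}\ip{\vg,\vv}\le\dist(\xi\vh,\cC)\Big\}\le\eta/4.
\label{eq:goal}
\end{equation}

\emph{(Step 2) The distance.}
Since $\theta\le\pi/2$, the entries of $(\vz_r-\hat\vz_r)/2$ are independent centered normal variables of variance $\Gamma(\theta)/2$. Hence
\[
\bE\big(R_r(\xi\vh)-\sqrt{m_r\Gamma(\theta)/2}\big)_+\le\xi\sqrt{m_r}+C.
\]
For the binary block, write $h_i=[\vh_o]_i$ and $W=\sum_{i\notin\cE}(w_i)_-^2$. Then
\[
R_o(\xi\vh)\le\sqrt W+\Big(\sum_i\xi^2h_i^2\,\mathbf 1\{w_i\le\xi|h_i|\}\Big)^{1/2}+1.
\]
Almost surely, $w_i<0$ exactly when $[\vz_o]_i$ and $[\hat\vz_o]_i$ have opposite signs and the former has the smaller magnitude. Thus $\bP\{(w_i)_-^2>u\}=p_\theta(u)/2$. Also $|w_i|=|[\vz_o]_i|$, so $\bP\{w_i\le a\}\le\theta+a$ for $a\ge0$. The sum in the last display therefore has mean at most $Cm_o\xi^2(\theta+\xi)\le C\zeta^2M$.

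Let $F(u)$ count the indices with $(w_i)_-^2>u$. It is binomial with mean $m_op_\theta(u)/2$, and
\[
W=\int_0^\infty\big(F(u)-\lfloor dm_o/2\rfloor\big)_+du\le\frac{m_o}2\Phi(\theta,d)+\int_0^\infty\big(|F(u)-\bE F(u)|+\mathbf 1\{F(u)>0\}\big)du.
\]
The last integrand has mean at most $2\sqrt{\bE F(u)}$. By (\ref{eq:p}), its integral has mean at most $2\sqrt{m_o}\,\theta^{5/2}\le\zeta^2M+\theta^2/\zeta^2$. Consequently,
\[
\bE\big(R_o(\xi\vh)-\sqrt{m_o\Phi(\theta,d)/2}\big)_+\le C(\zeta\sqrt M+1/\zeta).
\]

Each of $R_r$ and $R_o$ is the distance to a convex set in its own block, so
\[
\dist(\vc,\cC)^2=\big(R_r(\vc)-\epsilon_r\sqrt{m_r/2}\big)_+^2+\big(R_o(\vc)-\epsilon_o\sqrt{m_o/2}\big)_+^2.
\]
It follows that $\bE(\dist(\xi\vh,\cC)-\sqrt{J/2})_+\le C(\zeta\sqrt M+1/\zeta)$. By Markov's inequality and (\ref{eq:slack}), with probability at least $1-\eta/8$,
\begin{equation}
\dist(\xi\vh,\cC)\le\sqrt{J/2}+C\zeta\eta^{-3/2}\sqrt{sL}+\frac{C}{\eta\zeta}\le(1-\eta/8)\sqrt{2sL},
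\label{eq:dist}
\end{equation}
provided that $c$ is small and $C_\eta$ is large.

\emph{(Step 3) The maximum.}
Put $a=(1-\eta/16)\sqrt{2L}$. Since $(n-2)/k\ge c\zeta^2e^L$, the number of indices $i\ge3$ with $|[\vg]_i|>a$ is binomial with mean at least
\[
ck\zeta^2L^{-1/2}\exp\big(L-(1-\eta/16)^2L\big).
\]
The factor multiplying $k$ tends to infinity with $L$. For large $C_\eta$, Chebyshev's inequality shows that there are at least $k$ such indices with probability at least $1-\eta/8$. In that case,
\[
\max_{\vv\in\cT}\ip{\vg,\vv}\ge\sigma a>(1-\eta/8)\sqrt{2sL}.
\]
Together with (\ref{eq:dist}), this proves (\ref{eq:goal}).

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:lp}}
\label{pf:apps}
Let $J_0$ be the function (\ref{eq:J}) with $d=\epsilon_r=\epsilon_o=0$. It is nondecreasing, and $cM\le J_0\le M$ on $(0,\pi]$. By (\ref{eq:Phi}), $J_0(\delta)=4\rho s\log(n\delta^2/s)$.

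\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\liminf\rho>1$. For $\theta\ge\delta$,
\[
J_0(\theta)\ge\max\{1,c(\theta/\delta)^2\}J_0(\delta),\qquad L(\theta)\le L(\delta)+2\log(\theta/\delta),\qquad\ell(\theta)\le\ell(\delta).
\]
Apply Theorem~\ref{thm:main} with $t=s$ and divide (\ref{eq:main}) by $J_0(\theta)$. By (\ref{eq:regime}), a $(0,0,0)$-confusable pair with $\theta\ge\delta$ would give $1\le1/\rho+C\eta+o(1)$, uniformly in $\theta$. For a small fixed $\eta$, this is eventually false.

Suppose that $\limsup\rho<1$. For a small fixed $\eta$, put $\theta=(1+3\eta)\delta\le\pi/2$. Eventually,
\[
J_0(\theta)+\eta M(\theta)\le(1+C\eta)J_0(\delta)\le4sL(\theta).
\]
With probability at least $1-\eta$, Theorem~\ref{thm:converse} gives two signals with identical measurements and angle at least $(1-\eta)\theta>\delta$. Since $\eta$ can be arbitrarily small, the claim follows.
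\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Eventually $m\delta^2\ge J_0(\delta)\ge4s\log(n\delta^2/s)$. Since $\delta\to0$, this implies $s\log(en/s)/m\to0$. Let $\cT=\sqrt s\cB_1^n\cap\cB_2^n$. By Lemma~\ref{lem:short}, $w(\cT)\le C\sqrt{s\log(en/s)}$. By (\ref{eq:width}) and Markov's inequality, there is a deterministic sequence $\beta\to0$ such that, with probability tending to one,
\begin{equation}
\Big|\sqrt{\frac\pi2}\,\frac{\|\mG\vz\|_1}{m}-\|\vz\|_2\Big|\le\beta\qquad\text{for all }\vz\in\cT.
\label{eq:l1}
\end{equation}
We may assume $\|\vx\|_2=1$. Under constraints 1) and 2) of Algorithm~\ref{alg:lp}, constraint 3) says $\|\mG\vz\|_1=1$. Thus $\vx/\|\mG\vx\|_1$ is feasible. Multiply the solution $(\hat\vx,\alpha)$ by $\|\mG\vx\|_1$, so that
\[
\|\mG\hat\vx\|_1=\|\mG\vx\|_1,\qquad\|\hat\vx\|_1\le\|\vx\|_1\le\sqrt s.
\]
Either $\|\hat\vx\|_2>1$, or $\hat\vx\in\cT$ and (\ref{eq:l1}) gives $\|\hat\vx\|_2\ge1-2\beta$. In both cases, $\vx,\hat\vx\in\cK_{n,s'}$ with $s'=s/(1-2\beta)^2=(1+o(1))s$.

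For $\alpha'>\alpha$, the pair $(\alpha'\vx,\hat\vx)$ is $(0,\epsilon_r,0)$-confusable, with $\epsilon_r\to0$ as $\alpha'\to\alpha$. On the event of Theorem~\ref{thm:main} for $s'$, continuity in $\epsilon_r$ shows that (\ref{eq:main}) holds with $J=J_0$ and $\theta=\theta(\vx,\hat\vx)$, unless this angle is zero. The first part of the preceding proof, with $s'$ in place of $s$, now excludes $\theta\ge\delta$.
\end{proof}

\end{document}
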